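# Sharp convergence rate ceilings in density estimation for long-range dependent moving averages

Claude

*Autonomous unpublished manuscript*

**Summary.** For a moving average with covariances of order $j^{-\alpha}$, $0<\alpha<1$, the sample mean has variance of order $n^{-\alpha}$. This is usually regarded as a ceiling on the convergence rate of every estimator of the marginal density. We show that, when the covariances are known, the ceiling can be passed by a power of $n$, and we find the largest possible gain for Gaussian processes. If the two-sided weights are positive and of order $|j|^{-(1+\alpha)/2}$, or if the covariances decrease, then the minimax mean integrated squared error is at least of order $n^{-2\alpha/(1+\alpha)}$. In each case, every smaller exponent is achieved for some process. For symmetric decreasing weights the critical exponent is $4\alpha/(3+\alpha)$. Among purely nondeterministic processes exactly half of the gain in exponent remains. For such positive weights and regular innovations, a recentred kernel estimator realises the gain, up to the error incurred with independent data.

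## 1. Introduction

Let $X_1,\dots,X_n$ be observations from the stationary process

$$X_j=\mu+\sum_{k=-\infty}^{\infty}a_k\xi_{k+j},\tag{1.1}$$

where $\sum a_k^2<\infty$ and the $\xi_j$ are independent and identically distributed with mean 0 and variance 1. The marginal density $f$ is commonly estimated by

$$\hat f(x)=(nh)^{-1}\sum_{j=1}^nK\{(x-X_j)/h\}.$$

Under regularity conditions, Hall and Hart [8] proved that its mean integrated squared error (MISE) satisfies

$$\int E(\hat f-f)^2\sim\int E(\hat f^0-f)^2+\operatorname{var}(\bar X)\int (f')^2,\tag{1.2}$$

where $\hat f^0$ is the same estimator computed from independent data. They argued that the last term is a ceiling for all estimators. Their evidence is a pair of lower bounds for Gaussian processes with known covariance function $r$ and unknown mean. One bound assumes that certain circulant matrices are nonnegative definite. The other involves the reciprocal of the spectrum. The expansion (1.2), in contrast, holds for all positive weights of the right order of magnitude. We ask what ceiling follows from assumptions of this simpler kind.

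In the Gaussian case the question concerns the variance $\lambda_n$ of the best linear unbiased estimator of $\mu$. The sample mean is known to have the optimal rate when $r$ is convex (Hájek [7]), and for spectra which behave regularly at a pole at the origin (Adenstedt [1], Samarov and Taqqu [12]). Danka and Totik [4] give exact asymptotics for a power singularity with finitely many spectral gaps. Hallin et al. [9] treat non-Gaussian fractional ARIMA models. The familiar cases in which $\bar X$ has the wrong rate have a spectrum which vanishes at or around the origin; see Ginovyan's survey [5]. We know of no earlier determination of how small $\lambda_n$ can be under positive or monotone long-range dependence.

In Sect. 2 we construct processes for which $\lambda_n$ is smaller than $\operatorname{var}(\bar X)$ by a power of $n$, although the weights are positive, symmetric and decreasing. For positive weights, under the conditions of [8] on the innovations, we show that translating the kernel estimator replaces $\operatorname{var}(\bar X)$ in (1.2) by $\lambda_n$. We also show that $r(j)\sim Cj^{-\alpha}$ does not imply the ceiling $n^{-\alpha}$, contrary to [8, Remark 3.7].

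In Sect. 3 we give lower bounds which match the exponents of the examples. They use only the size, sign and monotonicity of the weights or covariances, and require no pointwise lower bound on the spectrum. All proofs are in Sect. 4.

## 2. Convergence rates for recentred kernel estimators

Put $r(j)=\sum_ka_ka_{k+j}$ and $\rho(\theta)=|\sum_k a_ke^{ik\theta}|^2$. The best linear unbiased estimator $\hat\mu$ of $\mu$ has variance

$$\lambda_n=\min\Big\{\frac1{2\pi}\int_{-\pi}^{\pi}|P|^2\rho:\ P(\theta)=\sum_{j=1}^nw_je^{ij\theta},\ P(0)=1\Big\}.\tag{2.1}$$

The minimum is attained with real $w_j$. We write $u\asymp v$ if $u/v$ lies between two positive constants.

Fix $0<\alpha<1$ and put $\beta=(1+\alpha)/2$. We consider four classes of weight sequences, and attach to each the numbers $b$, $\gamma$ and $\kappa=\alpha/\gamma$.

| Class | Definition | $b$ | $\gamma$ | $\kappa$ |
|---|---|---|---|---|
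| $\mathcal A$ | $a_j\asymp(1+\lvert j\rvert)^{-\beta}$ for all integers $j$ | $\beta$ | $b$ | $2\alpha/(1+\alpha)$ |
| $\mathcal A^\downarrow$ | in $\mathcal A$, with $a_j=a_{-j}$ nonincreasing in $j\ge0$ | $\beta$ | $(1+b)/2$ | $4\alpha/(3+\alpha)$ |
| $\mathcal R$ | $r(j)\asymp(1+\lvert j\rvert)^{-\alpha}$ | $\alpha$ | $b$ | $1$ |
| $\mathcal R^\downarrow$ | in $\mathcal R$, with $r(j)$ nonincreasing in $j\ge0$ | $\alpha$ | $(1+b)/2$ | $2\alpha/(1+\alpha)$ |

Each class is contained in $\mathcal R$, so $\operatorname{var}(\bar X)\asymp n^{-\alpha}$ throughout. In every case $\kappa>\alpha$. Recall that the process is purely nondeterministic, in the sense of linear prediction, if and only if

$$\int_{-\pi}^{\pi}\log\rho>-\infty.\tag{2.2}$$

**Theorem 2.1.** *Let $\eta>0$. Each of the four classes contains*

(a) *a weight sequence for which $\lambda_n=O(n^{-\kappa+\eta})$;*

(b) *a weight sequence satisfying (2.2) for which $\lambda_n=O(n^{-(\alpha+\kappa)/2+\eta})$.*

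*Remark 2.1.* The spectra in (a) repeat one pattern at geometrically decreasing frequencies. Positivity permits gaps which occupy nearly a fraction $1-b$ of the logarithmic frequency axis. In the monotone examples, nearly a fraction $(1-b)/2$ of that axis is empty except for very narrow peaks. The peaks keep the sequence monotone, and a linear filter can remove them at little cost. The sequences, and the constants implied by $\asymp$, depend on $\eta$.

To use these gains when the shape of $f$ is unknown, define

$$\tilde f(x)=\hat f(x+\bar X-\hat\mu).$$

We take $K$ bounded and integrable with $\int K=1$. On the innovations we impose the conditions of [8]: $E\xi_0^4<\infty$, and the characteristic function $\chi$ of $\xi_0$ satisfies, for some positive constants, either

$$C_1(1+|t|)^{-c_1}\le|\chi(t)|\le C_2(1+|t|)^{-c_2}\quad\text{for all }t,\tag{2.3}$$

or

$$\chi\text{ has no zeros and }-\log|\chi(t)|\sim C|t|^c\text{ as }|t|\to\infty.\tag{2.4}$$

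**Theorem 2.2.** *Suppose that the weights are in $\mathcal A$, that $E\xi_0^4<\infty$, and that (2.3) or (2.4) holds. If $h\to0$ and $nh\to\infty$, then*

$$\int E(\tilde f-f)^2\sim\int E(\hat f^0-f)^2+\lambda_n\int(f')^2.\tag{2.5}$$

*Remark 2.2.* It is known that the leading effect of long-range dependence is a translation by $\bar X-\mu$, and that centring removes it; see Beran and Ghosh [2] and Ho and Hsing [10]. Theorem 2.2 shows that what remains is negligible even relative to $\lambda_n$. The estimator $\tilde f$ uses the correlations, which are also taken as known in the lower bounds of [8]. It does not use the innovation distribution.

*Remark 2.3.* Let $K$ be a symmetric density with finite variance, and let $h\asymp n^{-1/5}$. Under the conditions of Theorem 2.2, $\hat f$ has the independent-data rate $n^{-4/5}$ only if $\alpha\ge4/5$. For every $\alpha>2/3$ there are weights in $\mathcal A$ for which $\tilde f$ has that rate. Theorem 3.1 shows that $2/3$ cannot be lowered.

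The ceiling $n^{-\alpha}$ can fail even for regularly varying weights.

**Theorem 2.3.** *There are weights with $a_j=a_{-j}\sim j^{-\beta}$ as $j\to\infty$, and hence $r(j)\sim Cj^{-\alpha}$ with $C>0$, for which $\lambda_n=o(n^{-\alpha})$.*

*Remark 2.4.* With Theorem 3.1(c) below, this disproves the conclusion drawn from $r(j)\sim Cj^{-\alpha}$ in [8, Remark 3.7]. The theorems of [8] are unaffected. That remark passes from the asymptotics of $r$ to those of $\rho$, a step known to need further hypotheses [6].

## 3. Optimality of the exponents

When the innovations are normal, let $f_\mu$ denote the $N\{\mu,r(0)\}$ density. For a nondegenerate interval $\mathcal I$ put

$$M_n=\inf_{\check f}\ \sup_{\mu\in\mathcal I}\int E(\check f-f_\mu)^2.$$

The infimum is over all estimators based on $X_1,\dots,X_n$, and these may depend on the weights.

**Theorem 3.1.** *Let the weights belong to one of the four classes. Then*

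(a) $\liminf_{n\to\infty} n^{\kappa}\lambda_n>0$;

(b) *if (2.2) holds, $\liminf_{n\to\infty} n^{(\alpha+\kappa)/2}\lambda_n>0$;*

(c) *if the innovations are normal, $M_n\asymp\lambda_n$.*

Part (c) is the two-point argument of [8]. It converts (a) and (b) into bounds for all density estimators.

*Remark 3.1.* Theorems 2.1 and 3.1 show that the supremum of the attainable exponents, over the Gaussian processes in a class, equals $\kappa$. Under (2.2) it equals $(\alpha+\kappa)/2$. For example, with decreasing covariances and $\alpha=1/2$, the sample mean has exponent $1/2$, while the two suprema are $2/3$ and $7/12$. The class $\mathcal R$ shows that the order of the covariances alone excludes no exponent below the parametric value 1.

*Remark 3.2.* It matters that the weights in $\mathcal A$ are two-sided. Suppose instead that $a_j=0$ for $j<0$ and $a_j\asymp(1+j)^{-\beta}$ for $j\ge0$. Then an argument of Máté and Nevai [11] gives $\lambda_n\asymp n^{-\alpha}$. Indeed, the extremal polynomial $p(z)=\sum w_jz^{j-1}$ has its zeros on the unit circle, so $|p(x)|\ge c>0$ at $x=1-1/n$. The Cauchy–Schwarz inequality gives $|p(x)\sum a_jx^j|^2\le n\lambda_n$, and $\sum a_jx^j\asymp n^{1-\beta}$. On the other hand, by spectral factorisation, the examples of Theorem 2.1(b) in $\mathcal R$ and $\mathcal R^\downarrow$ may be taken one-sided.

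*Remark 3.3.* Our proof is a maximum principle argument of Bernstein–Walsh type. The effect of gaps accumulating at a point on the Green function, and so on the growth of polynomials, is well studied; see Carleson and Totik [3]. Here the gaps are not specified, and the comparison function must be built from the weights or covariances. In the monotone classes we build it from the square root of a variogram. This is the source of the value $\gamma=(1+b)/2$.

## 4. Proofs

The letters $c$ and $C$ denote positive constants which may change from line to line. For even integrable $V$ put $\hat V(t)=\int V(\theta)\cos t\theta\,d\theta$. Let $\psi$ be a smooth even function with $0\le\psi\le1$, equal to 1 on $[-1,1]$ and to 0 outside $[-2,2]$. Put $\Lambda(\theta)=(1-|\theta|)_+^2$. Then

$$\hat\Lambda(t)=4(t-\sin t)/t^3\asymp(1+t^2)^{-1}.$$

This function decreases strictly on $(0,\infty)$, because $3\sin t<t(2+\cos t)$ there.

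For weights in $\mathcal R$, the bound $\operatorname{var}(\bar X)\le Cn^{-\alpha}$ and the Fejér kernel formula for this variance give

$$\int_0^t\rho\le Ct^\alpha,\qquad0<t\le\pi.\tag{4.1}$$

### Proof of Theorem 2.1

We use two lemmas. Call $\gamma=b$ the positive case and $\gamma=(1+b)/2$ the monotone case. Fix $0<\varepsilon<(1-\gamma)/4$. For large $L$ put $F=L^{\gamma+\varepsilon}$ and $\ell=L^{-\gamma-2\varepsilon}$.

In the positive case let $S=[\ell,1]$. In the monotone case a number $q>1$, depending only on $\varepsilon$, is chosen below. We then take $L=q^M$ with $M$ an integer, and put

$$J_i=\{\theta:|L^{\varepsilon}q^{-i}\theta-1|\le2L^{-\varepsilon}\},\qquad S=[\ell,1]\cup\Big([L^{-1},1]\cap\bigcup_{i\in\mathbb Z}J_i\Big).$$

**Lemma 4.1.** *For large $L$ there is an even integrable $W\ge0$ on $[-\pi,\pi]$ which, for $\theta>0$, vanishes outside $\bigcup_{k\ge0}L^{-k}S$, and whose Fourier coefficients satisfy $s_j\asymp(1+|j|)^{-b}$. In the monotone case, also $s_j-s_{j+1}\ge c(1+j)^{-1-b}$ for $j\ge0$. These constants may depend on $L$.*

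*Proof.* In both cases we use a sum of the form

$$W_0(\theta)=\sum_{k\ge0}L^{k(1-b)}(V-H)(L^k\theta).\tag{4.2}$$

Subtracting $H$ makes a hole around the origin. The effect of the hole in term $k$ will be dominated by term $k+1$.

*Positive case.* Take $V=\Lambda$ and $H(\theta)=\Lambda(\theta)\psi(F\theta)$. Rescaling and integrating twice by parts on $(0,\infty)$, we find for large $L$ that

$$|\hat H(t)|\le CF^{-1}(1+t^2/F^2)^{-1}\le\tfrac12L^{-b}\hat\Lambda(t/L).$$

So $\hat W_0(t)$ lies between $1/2$ and $3/2$ times

$$\sum_{k\ge0}L^{-kb}\hat\Lambda(L^{-k}t)\asymp(1+|t|)^{-b}.$$

Since $V-H$ is nonnegative and supported in $1/F\le|\theta|\le1$, we may take $W=W_0$.

*Monotone case.* For $t>0$ write

$$V^\sharp(t)=-\tfrac12\hat V'(t)=\int_0^\infty\theta V(\theta)\sin t\theta\,d\theta,\qquad\Psi(t)=\min(t^\varepsilon,t^{-3}).$$

Start with $V_0(\theta)=(1+|\theta|)^{-2-\varepsilon}$, which is a constant multiple of $\int_0^\infty e^{-u|\theta|}u^{1+\varepsilon}e^{-u}du$. Then

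$$V_0^\sharp(t)=C\int_0^\infty\frac{t\,u^{2+\varepsilon}e^{-u}}{(u^2+t^2)^2}\,du\asymp\Psi(t).$$

We collect the tail of $V_0$ into peaks. Let $\delta>0$ be small, put $q=1+\delta$, and let $\psi_0$ be a smooth probability density supported in $[-1,1]$. For $\theta>0$ define

$$g_1(\theta)=\theta V_0(\theta)\{1-\psi(\delta\theta)\},\qquad g_2(\theta)=\sum_i\psi_0(\theta-q^i)\int_{q^i}^{q^{i+1}}g_1.$$

Let $V$ be the even function with $\theta V=\theta V_0-g_1+g_2$ on $(0,\infty)$. It is nonnegative and agrees with $V_0$ on $[-1,1]$.

Passing from $g_1$ to $g_2$ moves the mass at $\theta\ge1/\delta$ by at most $\delta\theta+1\le2\delta\theta$. Hence

$$|V^\sharp(t)-V_0^\sharp(t)|\le\int_0^\infty\theta^{-1-\varepsilon}\min(2,2\delta\theta t)\,d\theta=C(\delta t)^\varepsilon.$$

Three integrations by parts bound the same difference by

$$t^{-3}\int(|g_1'''|+|g_2'''|)\le C\delta^\varepsilon t^{-3}.$$

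We may therefore fix $\delta$, depending only on $\varepsilon$, so that $V^\sharp\asymp\Psi$.

Take $H(\theta)=V_0(\theta)\psi(F\theta)$, so that $V-H\ge0$. We have

$$H^\sharp(t)=F^{-2}\int_0^2uV_0(u/F)\psi(u)\sin(ut/F)\,du.$$

The factor multiplying the sine vanishes at 0, and its derivatives are bounded uniformly in $F$. The integral is thus $O(t/F)$, and three integrations by parts show that it is also $O\{(t/F)^{-3}\}$. Since $\Psi(t)/t^\varepsilon$ is nonincreasing, for large $L$

$$|H^\sharp(t)|\le CF^{-2}\Psi(t/F)\le CL^{-1-b-\varepsilon}\Psi(t/L)\le\tfrac12L^{-1-b}V^\sharp(t/L).$$

Therefore $W_0^\sharp(t)$ lies between $1/2$ and $3/2$ times $\sum_{k\ge0}L^{-k(1+b)}V^\sharp(L^{-k}t)$.

Put $W_1(\theta)=W_0(L^\varepsilon\theta)$. It follows that $W_1^\sharp>0$ on $(0,\infty)$ and $W_1^\sharp(t)\asymp t^{-1-b}$ for $t\ge1/2$. Integrating gives $\hat W_1(t)\asymp(1+|t|)^{-b}$.

Take $W=\Lambda W_1$. Its Fourier coefficients are the values at the integers of

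$$s(t)=(2\pi)^{-2}(\hat\Lambda*\hat W_1)(t)\asymp(1+|t|)^{-b}.$$

For $t>0$,

$$-s'(t)=\frac1{2\pi^2}\int_0^\infty W_1^\sharp(u)\{\hat\Lambda(t-u)-\hat\Lambda(t+u)\}\,du,$$

and the integrand is nonnegative. If $t\ge1/2$, the range $t\le u\le t+1/2$ contributes at least $ct^{-1-b}$. This proves the claims about $s_j$.

Finally, suppose that $\theta>0$ and $W(\theta)\ne0$. Then $\theta<1$, and for some $k\ge0$ the point $u=L^{k+\varepsilon}\theta$ lies in the support of $V-H$. If $u\le L^\varepsilon$, then $L^k\theta\in[\ell,1]$. Otherwise, provided $L^\varepsilon\ge2/\delta$, we have $|u-q^i|\le1$ for some $i$, and so $L^k\theta\in J_i$. The set $\bigcup J_i$ is invariant under multiplication by $L^{\pm1}$, which gives the stated support. ∎

**Lemma 4.2.** *For large $L$ there is a finite product $Q(\theta)$ of factors $1-\theta^2/z^2$, with each $z\in[L^{-1},1]$, such that $|Q|\le1/2$ on $S$ and*

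$$8(\deg Q)\log_2L\le L^{\gamma+4\varepsilon}.$$

*Proof.* Constants in this proof do not depend on $L$. Every product of the stated form satisfies

$$|Q|\le1\text{ on }[0,L^{-1}],\qquad|Q(\theta)|\le\{L\max(1,|\theta|)\}^{\deg Q}\text{ for real }\theta.\tag{4.3}$$

Let $Q_0$ be the Chebyshev polynomial of degree $\lceil1/\ell\rceil$ for the interval $[\ell^2,1]$, evaluated at $\theta^2$ and normalised by $Q_0(0)=1$. Then $|Q_0|\le1$ on $[0,\ell]$, and on $[\ell,1]$

$$|Q_0|\le1/\cosh(2\lceil1/\ell\rceil\operatorname{artanh}\ell)\le1/2.$$

This settles the positive case.

In the monotone case the $J_i$ are disjoint for large $L$. Relabel those meeting $[L^{-1},\ell]$ as $J_1,\dots,J_I$, in increasing order; then $I\le M+2$. Choose $z_i\in J_i\cap[L^{-1},\ell]$, and put

$$Q_1(\theta)=\prod_{i=1}^I(1-\theta^2/z_i^2)^{\lceil q^{\varepsilon i}\rceil}.$$

Its degree is at most $CL^\varepsilon$. For $\theta\in J_i$, the quantity $|1-\theta^2/z_j^2|$ is at most $CL^{-\varepsilon}$ if $j=i$, at most 1 if $j>i$, and at most $q^{4(i-j)}$ if $j<i$. So on $J_i$, for large $L$,

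$$\log|Q_1|\le q^{\varepsilon i}\Big\{\log(CL^{-\varepsilon})+8\log q\sum_{l\ge1}lq^{-\varepsilon l}\Big\}\le-\log2.$$

By (4.3), the polynomial $Q=Q_1Q_0^{\,1+\lceil(\deg Q_1)\log_2L\rceil}$ has modulus at most $1/2$ on all of $S$. Its degree is at most $CL^{\gamma+3\varepsilon}\log L$. ∎

We now prove the theorem. Fix a large $L$, on which constants may henceforth depend. For $\mathcal A$ and $\mathcal A^\downarrow$ take $a_j=s_j$, so that $\rho=W^2$. For $\mathcal R$ and $\mathcal R^\downarrow$ let the $a_j$ be the Fourier coefficients of $W^{1/2}$, so that $\rho=W$. By Lemma 4.1 the weights lie in the required class.

Put $G=\lceil L^{\gamma+4\varepsilon}\rceil$ and $\gamma'=\log G/\log L$. We may assume that $G\ge4$ and $\gamma'\le\gamma+5\varepsilon$. For $N\ge1$ define

$$P_N(\theta)=\prod_{k=0}^{N-1}Q(L^k\theta)^{G^{N-k}},\qquad m=\deg P_N\asymp G^N.$$

If $\theta\in L^{-j}S$ with $0\le j<N$, the factors with $k<j$ have modulus at most 1. By (4.3) and Lemma 4.2,

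$$\log_2|P_N(\theta)|\le G^{N-j}\Big\{-1+(\deg Q)\log_2L\sum_{l\ge1}(l+1)G^{-l}\Big\}\le-\tfrac12G^{N-j},$$

since the sum is at most $4/G$. Also $|P_N|\le1$ on $[0,L^{-N}]$. Hence (4.1) gives, uniformly in $\sigma\in\{1,L^{-1},L^{-2},\dots\}$,

$$\int_{|\theta|\le\sigma}P_N(\theta/\sigma)^2\rho(\theta)\,d\theta\le C\sigma^\alpha\Big(L^{-N\alpha}+\sum_{j=0}^{N-1}2^{-G^{N-j}}L^{-j\alpha}\Big)\le C\sigma^\alpha m^{-\alpha/\gamma'}.\tag{4.4}$$

From (4.3) and $\sum_{k\ge0}(k+1)G^{-k}\le2$ we also have

$$|P_N(\theta)|\le\{L^2\max(1,|\theta|)\}^m.\tag{4.5}$$

In $P_N(\theta/\sigma)$ replace each factor $1-\theta^2/z^2$ by $1-\sin^2(\theta/2)/\sin^2(z/2)$, and call the result $P^*$. For $0<\theta,z\le\pi$, the ratio $\sin(\theta/2)/\sin(z/2)$ lies between 1 and $\theta/z$. Thus $|P^*(\theta)|\le|P_N(\theta/\sigma)|$ on $[-\pi,\pi]$. Moreover $P^*$ is a trigonometric polynomial with $m+1$ consecutive frequencies, and $P^*(0)=1$.

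Taking $\sigma=1$ gives $\lambda_{m+1}\le Cm^{-\alpha/\gamma'}$. As $\lambda_n$ is nonincreasing and $m\asymp G^N$, we obtain $\lambda_n=O(n^{-\alpha/\gamma'})$. Part (a) follows on choosing $\varepsilon$ small.

For (b), replace $W$ by $W+c\,\Omega$, where

$$\Omega(\theta)=\exp\{-|\sin(\theta/2)|^{\varepsilon-1}\}.$$

This function is smooth and periodic, so its Fourier coefficients are $O(|j|^{-3})$. By Lemma 4.1 the new weights remain in the class if $c$ is small. Their spectrum $\rho_*$ satisfies (2.2), and $\rho_*\le2\rho+C\Omega$.

Choose the largest admissible $\sigma$ with $\sigma^{\varepsilon-1}\ge5m\log L$, so that $\sigma\asymp m^{-1/(1-\varepsilon)}$. With $m_0=\lceil2\pi L^2/\sigma\rceil$, put

$$P(\theta)=P^*(\theta)\Big(m_0^{-1}\sum_{j=1}^{m_0}e^{ij\theta}\Big)^m.$$

The average in parentheses has modulus at most $\min\{1,\sigma/(2L^2|\theta|)\}$ on $[-\pi,\pi]$. By (4.5), $|P|\le2^{-m}$ for $\sigma\le|\theta|\le\pi$, and $|P|^2\Omega\le L^{-m}$ for $|\theta|\le\sigma$. With (4.4), this gives

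$$\int|P|^2\rho_*\le Cm^{-\alpha/(1-\varepsilon)-\alpha/\gamma'}.$$

The polynomial $P$ uses $O(m^{1+1/(1-\varepsilon)})$ consecutive frequencies, and $P(0)=1$. As before we obtain a bound for all $n$, now with exponent

$$\frac{\alpha/(1-\varepsilon)+\alpha/\gamma'}{1+1/(1-\varepsilon)}.$$

This tends to $(\alpha+\kappa)/2$ as $\varepsilon\to0$. ∎

### Proof of Theorem 2.2

We may take $\mu=0$. Put $\epsilon_n=n^{-\beta}+n^{-2\alpha}$. Since $\alpha/\beta<\min(\beta,2\alpha)$, Theorem 3.1(a), proved independently below, gives $\epsilon_n=o(\lambda_n)$.

Let $\omega(t)=\int e^{ihtx}K(x)\,dx$, $\varphi(t)=Ee^{itX_0}$ and $\varphi_n(t)=n^{-1}\sum_je^{itX_j}$. Under our conditions, Lemmas 4.1 and 4.3 of [8] give

$$\int|\omega|^2E|\varphi_n-\varphi|^2=2\pi\int\operatorname{var}(\hat f^0)+\operatorname{var}(\bar X)\int|t\omega\varphi|^2+O\Big(n^{-1}+n^{-1}\sum_{j=1}^n\Delta_j\Big),\tag{4.6}$$

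where

$$\Delta_j=\sup_k|a_ka_{k+j}|+\sup_{|k|\ge j/2}a_k^2+\Big(\sum_k|a_ka_{k+j}|+\sum_{|k|\ge j/2}a_k^2\Big)^2.$$

In $\mathcal A$ we have $\Delta_j=O(j^{-\beta}+j^{-2\alpha})$, so the remainder is $O(\epsilon_n)$.

Define the centred variable $\zeta(t)=\varphi_n(t)-\varphi(t)(1+it\bar X)$, and put $\Phi(t)=\sup_k\prod_{l\ne k}|\chi(a_lt)|$. By (2.3) or (2.4), $\Phi$ and $\varphi$ decay faster than any power. Since $|E\xi_0e^{iu\xi_0}-iu\chi(u)|\le Cu^2$,

$$|E\zeta(t)\xi_k|\le Ct^2\Phi(t)c_k,\qquad c_k=n^{-1}\sum_{j=1}^na_{k-j}^2.$$

Here $c_k\le r(0)/n$ and $\sum c_k=r(0)$, so $\sum c_k^2\le C/n$. Both $\bar X$ and $\hat\mu$ are linear in the $\xi_k$, with variance $O(n^{-\alpha})$. By the Cauchy–Schwarz inequality,

$$|E\zeta(t)\bar X|+|E\zeta(t)\hat\mu|\le Ct^2\Phi(t)n^{-\beta}.\tag{4.7}$$

Combining (4.6) and (4.7),

$$\int|\omega|^2E|\zeta|^2=2\pi\int\operatorname{var}(\hat f^0)+O(\epsilon_n).\tag{4.8}$$

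Put $Y=\bar X-\hat\mu$. Translation and Parseval's identity give

$$2\pi\int(\tilde f-f)^2=\int|\omega\varphi_n-\varphi e^{itY}|^2=\int|U_1+U_2|^2,$$

where

$$U_1=\omega\zeta+(\omega-1)\varphi+it\varphi\hat\mu,\qquad U_2=(\omega-1)it\varphi\bar X+\varphi(1+itY-e^{itY}).$$

By (4.7) and (4.8), $(2\pi)^{-1}E\int|U_1|^2$ equals the right side of (2.5) plus $O(\epsilon_n)$.

As $Y$ is linear in the innovations, $EY^4\le C(EY^2)^2=O(n^{-2\alpha})$. Splitting the integral of the first term of $U_2$ at $|t|=n^{\alpha/4}$, we obtain

$$E\int|U_2|^2\le Cn^{-\alpha/2}\int|(\omega-1)\varphi|^2+O(\epsilon_n).$$

The last integral is $2\pi$ times the integrated squared bias of $\hat f^0$. So $U_2$ is negligible, and (2.5) follows. ∎

### Proof of Theorem 2.3

Put $\delta_k=k^{-1/2}/10$, and let the $a_j$ be the Fourier coefficients of

$$|\theta|^{\beta-1}\psi(\theta)-\sum_{k\ge1}|\theta|^{\beta-1}\psi\{(2^k|\theta|-1)/\delta_k\}.$$

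The summands have disjoint supports inside $[-1,1]$. The coefficients of the first term are asymptotic to $Cj^{-\beta}$. With $u_k=j\delta_k2^{-k}$, integration by parts bounds the $j$th coefficient of the $k$th summand by

$$C\delta_k2^{-k\beta}\min(1,u_k^{-2})=Cj^{-\beta}\delta_k^{1-\beta}\min(u_k^\beta,u_k^{\beta-2}).$$

Since $u_{k+1}\le u_k/2$, the last minima have a bounded sum. Each tends to 0 as $j\to\infty$, and $\delta_k\to0$. The summands therefore contribute $o(j^{-\beta})$ in total. After multiplication by a constant, $a_j\sim j^{-\beta}$.

Let $\Gamma_N$ be the unit circle with the arcs $I_k=\{e^{i\theta}:|2^k\theta-1|<\delta_k\}$, $k\le N$, removed. Then $\rho(\theta)\le C|e^{i\theta}-1|^{\alpha-1}1_{\Gamma_N}(e^{i\theta})$. Let $\omega_N$ be the density at 1 of the equilibrium measure of $\Gamma_N$. For this finite union of arcs, Theorem 1.1 of Danka and Totik [4] states that

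$$n^\alpha\min_{\deg p\le n,\ p(1)=1}\int_{\Gamma_N}|p(z)|^2|z-1|^{\alpha-1}|dz|\to C_\alpha\omega_N^{-\alpha},$$

where $C_\alpha$ depends only on $\alpha$. Hence $\limsup n^\alpha\lambda_n\le C\omega_N^{-\alpha}$ for every $N$. It remains to show that $\omega_N\to\infty$.

The equilibrium measure of $\Gamma_N$ is the balayage of normalised arc length onto $\Gamma_N$. If only $I_k$ is removed, the classical formula for an arc gives the density at 1 as

$$\frac1{2\pi}\Big\{1-\frac{\sin^2(\delta_k2^{-k-1})}{\sin^2(2^{-k-1})}\Big\}^{-1/2}\ge\frac1{2\pi}+\frac{\delta_k^2}{4\pi}.$$

The mass on $I_k$ may be swept first onto the rest of the circle and then onto $\Gamma_N$. The second stage only adds mass near 1. By linearity of balayage, $\omega_N\ge(4\pi)^{-1}\sum_{k\le N}\delta_k^2\to\infty$. ∎

### Proof of Theorem 3.1

In $\mathcal R$ and $\mathcal R^\downarrow$ put $s_j=r(j)$ and $W=\rho$. In $\mathcal A$ and $\mathcal A^\downarrow$ put $s_j=(a_j+a_{-j})/2$ and $W(\theta)=\operatorname{Re}\sum a_je^{ij\theta}$, so that $W^2\le\rho$. In all cases $W$ is real and even, with Fourier coefficients $s_j\asymp(1+|j|)^{-b}$.

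The proof has five steps. In the first two we construct an integrable function $\nu$ on $(0,1)$, nonnegative if $W$ is, such that

$$|\nu(\theta)|\le C\theta^{\gamma-b}|W(\theta)|\tag{4.9}$$

and, for nonreal $z$ with $|z|\le1$,

$$v(z):=\int_0^1\log|1-z^2/\theta^2|\,\nu(\theta)\,d\theta\ge c|z|^\gamma.\tag{4.10}$$

We extend $\nu$ to be even and zero outside $[-1,1]$, and write $z=x+iy$.

*Step (i): The classes $\mathcal A$ and $\mathcal R$.* Take $\nu=\Lambda W$. Then (4.9) holds, and

$$\hat\nu(t)=\sum_js_j\hat\Lambda(t-j)\asymp(1+|t|)^{-b}.$$

For $\eta>0$, Frullani's formula gives

$$\log\frac{|\theta-z|}{|\theta-i\eta|}=\int_0^\infty\{e^{-\eta t}\cos t\theta-e^{-|y|t}\cos t(\theta-x)\}\frac{dt}t.$$

Integrate against $\nu$ and let $\eta\to0$. The limit is justified because $\nu(\theta)\log|\theta|$ is integrable, by (4.1) or by $W\in L^2$. We obtain

$$v(z)=\int_0^\infty\hat\nu(t)(1-e^{-|y|t}\cos tx)\frac{dt}t\ge c|z|^b\int_1^\infty\frac{1-e^{-u|y|/|z|}\cos(ux/|z|)}{u^{1+b}}\,du.$$

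The last integral is a positive continuous function of $z/|z|$ on the whole unit circle. This proves (4.10).

*Step (ii): The monotone classes.* Put $p_k=s_k-s_{k+1}\ge0$. Termwise integration and summation by parts give

$$T(\theta):=\int_0^\theta\sin(u/2)W(u)\,du=\sum_{k\ge0}\frac{2p_k}{k+\frac12}\sin^2\{(k+\tfrac12)\theta/2\}.$$

By Minkowski's inequality, $T^{1/2}$ is subadditive.

Splitting the sum at $k=1/\theta$ shows that $T(\theta)\le C\theta^{1+b}$. For small fixed $\eta>0$ and all small $\theta$, the $p_k$ with $\eta/\theta\le k\le1/\theta$ sum to at least $c\theta^{-b}$. These terms give $T(\theta)\ge c\theta^{1+b}$. Thus $T(\theta)\asymp\theta^{2\gamma}$ on some interval $(0,\theta_0]$ with $\theta_0\le1$. Define

$$d(\theta)=\max\{T(u)^{1/2}:0\le u\le\min(\theta,\theta_0)\},\qquad\nu=d'.$$

The function $d$ is bounded, nondecreasing, subadditive and locally Lipschitz on $(0,\infty)$, and $d(\theta)\asymp\theta^\gamma$ on $(0,1]$. Almost everywhere on $(0,\theta_0)$,

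$$0\le\nu\le|(T^{1/2})'|\le C\theta^{1-\gamma}|W|.$$

Since $1-\gamma=\gamma-b$, this is (4.9).

We first prove the inequality in (4.10) at a real point $0<x\le1$. Put $g(t)=d(xt)$. Integrate by parts, and substitute $t\mapsto1/t$ on $(1,\infty)$, to obtain

$$v(x)=\mathrm{p.v.}\int_0^\infty\frac{2g(t)\,dt}{t(1-t^2)}=2\int_0^1\frac{g(t)}t\,dt-\int_0^1\{g(1/t)-g(t)\}\frac{2t\,dt}{1-t^2}.$$

Subadditivity gives $g(1/t)-g(t)\le g(1/t-t)$. Taking $1/t-t$ as the new variable in the last integral, we find that

$$v(x)\ge\int_0^1g(t)\Big(\frac1t+\frac1{\sqrt{t^2+4}}\Big)dt-\int_1^\infty g(t)\Big(\frac1t-\frac1{\sqrt{t^2+4}}\Big)dt.\tag{4.11}$$

When $g(t)$ is replaced by $t$, both integrals equal $\sqrt5-1$. We may therefore subtract any multiple of $t$ from $g$ on the right side.

Put $\bar g(t)=2t^{-2}\int_0^tg$. Averaging the inequality $g(t)\le g(u)+g(t-u)$ over $0<u<t$ gives $g(t)\le t\bar g(t)$. Hence $\bar g'(t)=2\{g(t)/t-\bar g(t)\}/t\le0$. So the function $g_0(t)=g(t)-t\bar g(1)$ is nonpositive for $t\ge1$. On $(0,1]$,

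$$\int_0^tg_0=\tfrac12t^2\{\bar g(t)-\bar g(1)\}\ge0,$$

with equality at $t=1$.

Use $g_0$ in (4.11), discard the contribution of $(1,\infty)$, and integrate the first term by parts. The result is

$$v(x)\ge\frac12\int_0^1\{\bar g(t)-\bar g(1)\}\,dt\ge cx^\gamma.$$

The last inequality holds because the integrand is nonnegative and $\bar g(t)\asymp x^\gamma t^{\gamma-1}$, with $\gamma<1$.

For nonreal $z$,

$$v(z)=v(|x|)+\frac12\int_{-1}^1\log\Big\{1+\frac{y^2}{(\theta-x)^2}\Big\}\nu(\theta)\,d\theta.$$

Both terms are nonnegative. If $|y|\le|x|$, the first is at least $c|z|^\gamma$. If $|y|>|x|$, the range $|\theta|\le|y|$ contributes at least $d(|y|)\log(5/4)\ge c|z|^\gamma$ to the second. This proves (4.10).

*Step (iii): Growth of the extremal polynomial.* Let $P(z)=p(e^{iz})$ attain the minimum in (2.1), with $n\ge4$. Put $R=1$ in case (a) and $R=n^{-1/2}$ in case (b). We claim that

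$$\log|2P(z)|\le CnR\qquad\text{for complex }|z|\le R.\tag{4.12}$$

In case (a), fix a set $Z\subset[-\pi,\pi]$ of positive measure on which $\rho\ge c$. For every complex $w$, the average of $\log|e^{i\theta}-w|$ over $Z$ is at least $\log(e+|w|)-C$. Summing over the zeros of $p$, we obtain

$$\max_{|u|\le e}\log|p(u)|\le Cn+|Z|^{-1}\int_Z\log|P|.$$

The last term is bounded above, by Jensen's inequality and $\lambda_n\le r(0)$. This gives (4.12).

In case (b), use the inequality $\log|P|^2\le|P|^2\rho+|\log\rho|$. Its right side has a bounded integral. Subharmonicity and the Poisson formula give $\log|p(u)|\le C/R=CnR$ on $|u|=1-R$. Since $\deg p\le n$, enlarging the radius to $e^R$ multiplies the maximum of $|p|$ by at most $\{e^R/(1-R)\}^n\le e^{CnR}$. Again (4.12) follows.

*Step (iv): Removing the frequencies at which $P$ is large.* Put

$$\tau=\lambda_n^{1/\alpha},\qquad D=\{\theta\in(0,1):|P(\theta)|>1/2\}.$$

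Then $\int_D\rho\le8\pi\tau^\alpha$. Let $v_D$ be the integral in (4.10) restricted to $D$. We claim that

$$v_D(z)\le C\tau^{\alpha/2}|z|^{\gamma-\alpha/2}.\tag{4.13}$$

In $\mathcal A$ and $\mathcal A^\downarrow$, this follows from (4.9), the bound $W^2\le\rho$ and the Cauchy–Schwarz inequality. Indeed, uniformly in $\arg z$,

$$\int_0^\infty(\log|1-z^2/\theta^2|)^2\,\theta^{2\gamma-2\beta}\,d\theta\le C|z|^{2\gamma-\alpha}.$$

In $\mathcal R$ and $\mathcal R^\downarrow$ we have $\nu\ge0$. Since $\log(1+u^2)\le Cu^{\gamma-\alpha/2}$ for $u\ge0$,

$$v_D(z)\le C|z|^{\gamma-\alpha/2}\int_D\theta^{-\alpha/2}\rho(\theta)\,d\theta.$$

By (4.1), the range $\theta\le\tau$ contributes at most $C\tau^{\alpha/2}$ to the integral. The remaining range contributes at most $\tau^{-\alpha/2}\int_D\rho\le C\tau^{\alpha/2}$. This proves (4.13).

By (4.10), (4.13) and Young's inequality, there is a constant $C_1$, independent of $n$, such that for nonreal $z$ with $|z|\le1$,

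$$U(z):=C_1\tau^\gamma+\int_{(0,1)\setminus D}\log|1-z^2/\theta^2|\,\nu(\theta)\,d\theta\ge c|z|^\gamma.\tag{4.14}$$

*Step (v): The maximum principle.* The set $B=\{\theta\in[-1,1]:|P(\theta)|\le1/2\}$ is compact and symmetric, and does not contain 0. The function $U$ is harmonic outside $B$. By continuity, (4.14) holds at every point of the closed unit disc outside $B$.

Consider the subharmonic function

$$\log|2P(z)|-C_2nR^{1-\gamma}U(z)$$

on $\{|z|<R\}\setminus B$. Its upper limit at points of $B$ is nonpositive, because $|2P|\le1$ on $B$ and $U\ge0$. If $C_2$ is large, the same is true on $|z|=R$, by (4.12) and (4.14). The function is therefore nonpositive at 0. Since $P(0)=1$ and $U(0)=C_1\tau^\gamma$,

$$\log2\le C_1C_2\,nR^{1-\gamma}\lambda_n^{\gamma/\alpha}.$$

With $R=1$ this gives $\lambda_n\ge cn^{-\alpha/\gamma}$, which is (a). With $R=n^{-1/2}$ it gives $\lambda_n\ge cn^{-\alpha(1+\gamma)/(2\gamma)}$, which is (b).

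It remains to prove (c). The estimator $f_{\hat\mu}$ has MISE at most $\lambda_n\int(f_0')^2$. For the reverse bound, let $n$ be large and take two points of $\mathcal I$ at distance $\lambda_n^{1/2}$. The corresponding marginal densities are at squared $L^2$ distance at least $c\lambda_n$. If $\Sigma$ is the covariance matrix of the sample, then $\mathbf 1^T\Sigma^{-1}\mathbf 1=1/\lambda_n$, so the Kullback–Leibler divergence between the two sample distributions is $1/2$. Their total variation distance is thus at most $1/2$, and the two-point testing bound gives $M_n\ge c\lambda_n$. ∎
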